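# Barriers with a Basin: Which Cloning Manifolds Trap Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joudaki et al. (2026) explain loss of plasticity by proving that gradient descent never leaves a manifold of exactly cloned units. Such a manifold has measure zero, and they leave its stability open. We extend their theorem from the manifold to its neighborhood, for feed-forward networks of any depth trained with weight decay on non-stationary data. Under boundedness and margin conditions, approximate clones merge exponentially fast as long as an explicit splitting pressure stays below the weight decay on average. This threshold is sharp. We then classify the cloning manifolds of ReLU multilayer perceptrons that are stable regardless of the tasks: every layer that contains clones must be followed by a layer consisting of a single block. Finally, we show that sign descent with weight decay and label noise drives deep sigmoid and softplus networks to full cloning, almost surely and from every initialization.

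## 1 Introduction

A network trained on a long sequence of tasks can lose its ability to learn. Joudaki et al. (2026) describe this loss of plasticity (LoP) geometrically. Their Theorem 2.1 considers a partition of the units into blocks such that the weights between any two blocks have equal row sums and equal column sums. These weights form a subspace $\mathcal M_C$. On it, the units of a block compute the same function, and no sequence of minibatches moves stochastic gradient descent (SGD) off it.

Training normally produces approximate clones, to which that theorem does not apply. A continuity argument keeps a trajectory that starts at distance $\varepsilon$ near $\mathcal M_C$ for only about $\log(1/\varepsilon)/\eta$ steps, where $\eta$ is the step size. When does the manifold hold nearby trajectories indefinitely? And when does it do so whatever tasks come next?

**Summary of Contributions.**

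- **A robust cloning theorem (Section 2).** For smooth or ReLU-type networks on any computational graph, we prove trapping with bounds independent of the time horizon, under a sharp threshold condition.
- **A classification of task-independent traps (Section 3).** For ReLU and leaky ReLU multilayer perceptrons (MLPs), we give a necessary and sufficient condition on the partition.
- **Emergence at every depth (Section 4).** For sign descent, we prove that the fully cloned manifold attracts every initialization.

### 1.1 Background and Related Work

**Invariant manifolds.** Duplicated units were studied by Fukumizu and Amari (2000), and their invariance by Chen et al. (2023) and Ziyin (2024). Zhang et al. (2025) also treat proportional ReLU units. J. Zhao et al. (2025) classify the data-independent invariant manifolds of generic two-layer networks. Our concern is attraction to these sets.

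**Stability of clones.** Chen et al. (2023) give a sufficient condition for attraction in a diffusion model of SGD, and Ziyin (2024) shows that large weight decay favors symmetric solutions. For smooth units, our pressure comes from the splitting matrix of Fukumizu and Amari (2000) and Liu et al. (2019).

The closest work is R. Zhao et al. (2026). They observe that two ReLU units receive the same linear update unless a sample falls between their kinks, and that the probability of such samples can be summable. They prove trapping over a horizon $e^{c/\eta}$ for a two-unit network with planar inputs and one explicit target. We use their mechanism and their projective coordinate. Their contraction estimate relies on that target. Our Lemma A.2 holds for arbitrary bounded sequences of updates and any number of outgoing weights, which lets us treat depth and changing tasks. It builds on the balance laws of Du et al. (2018), Kunin et al. (2021) and Le and Jegelka (2022).

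**Global collapse.** Wang and Jacot (2023) prove that SGD eventually enters absorbing sets of approximately low rank in deep linear networks. Section 4 follows the same plan of a rare entry followed by confinement. Gatmiry et al. (2024) obtain feature collapse in two-layer networks through sharpness minimization.

## 2 Cloning Manifolds: Traps for Nearby Trajectories

A network is a finite directed acyclic graph with edge weights $\theta$. Biases are weights leaving a constant input node, and outputs are linear. We write $z(v)$ and $h(v)$ for the pre-activation and activation of a node, and $\delta(v)=\partial\ell/\partial z(v)$ for its error under a $C^2$ loss $\ell$. Each hidden activation $\sigma$ is either *smooth*, meaning $C^3$, or *piecewise linear*, meaning $\sigma(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. In the second case we call $\sigma'(z(v))$ the *gate* of $v$, and we set $\sigma'(0)=\alpha$ and $\sigma''=0$.

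Fix a partition of the nodes into blocks. Inputs and outputs are singletons. Units in a block share their activation and have no edges between them. From one block to another, either all edges are present or none. A unit is *cloned* if its block has at least two elements.

Let $\mathcal M_C$ be the space of weights for which every block-to-block matrix has equal row sums and equal column sums. Let $\mathcal M_{BC}\subset\mathcal M_C$ be the space on which each of these matrices is constant. We study
$$\theta_{t+1}=\rho\,\theta_t-\eta\nabla\mathcal L_t(\theta_t),\qquad \rho=1-\eta\lambda,\quad\lambda>0,$$
where $\mathcal L_t$ is the mean loss on a batch of $B$ samples from a fixed bounded set. The law of batch $t$ may depend arbitrarily on the past $\mathcal F_t$.

For a cloned unit $v$, let $\phi_v=(w_v,a_v)$ collect its incoming and outgoing weights. For sample $b$, let $h_b$ be the vector of activations entering its block and $\delta_b$ the vector of errors at its out-neighbors. Treating these vectors as constants, put
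$$U_t(w,a)=\frac1B\sum_b(a\cdot\delta_b)\,\sigma(w\cdot h_b),\qquad H_t(v)=-\nabla^2U_t(\phi_v).$$
Every unit of the block is updated by the same map $\phi\mapsto\rho\phi-\eta\nabla U_t(\phi)$. For a piecewise linear unit this reads
$$\phi_v\mapsto(\rho I+\eta H_t(v))\phi_v,\qquad H_t(v)=\begin{pmatrix}0&G^\top\\G&0\end{pmatrix},\qquad G=-\frac1B\sum_b\sigma'(w_v\cdot h_b)\,\delta_bh_b^\top.\tag{1}$$

**Definition 2.1 (Splitting pressure).** Fix $r>0$, and let $P_x$ be the orthogonal projection onto $x^\perp$. Put $\Pi=\operatorname{diag}(P_{w_v},P_{a_v})$ if $v$ is piecewise linear and $\min(|w_v|,|a_v|)\ge r$. Otherwise put $\Pi=I$. The *splitting pressure* on $v$ is
$$\pi_t(v)=\max\{0,\ \lambda_{\max}(\Pi\,\hat H_t(v)\,\Pi)\}.$$
Here either $\hat H_t=H_t$ throughout (batch pressure) or $\hat H_t=\mathbb E[H_t\mid\mathcal F_t]$ throughout (mean pressure).

Let $\mu_t$ be the minimum of $|z(v)|$ over the samples of batch $t$ and the piecewise linear cloned units. It is infinite if there are no such units.

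**Theorem 2.1 (Robust cloning).** *Fix $R,r,A,\beta,\Lambda>0$ and $0<\gamma\le\lambda$. Let $\tau\le\infty$ be a stopping time such that:*

- *(A1) $|\theta_t|\le R$ for $t<\tau$;*
- *(A2) $\mathbb P(t<\tau,\ \mu_t\le m)\le Am^\beta$ for all $t$ and all $m>0$;*
- *(A3) $\eta\sum_{s<t}\pi_s(v)\le(\lambda-\gamma)\eta t+\Lambda$ for $t<\tau$ and every cloned $v$.*

*There are $\eta_0,C,c>0$ with the following property. If $\eta\le\eta_0$, $0<\varepsilon<1$ and $\operatorname{dist}(\theta_0,\mathcal M_C)\le\varepsilon$, then with probability at least $1-C\varepsilon^c/\eta$, simultaneously for all $t<\tau$:*

1. *$\operatorname{dist}(\theta_t,\mathcal M_C)\le C\varepsilon^c$ and $\operatorname{dist}(\theta_t,\mathcal M_{BC})\le R\rho^t+C\varepsilon^c$.*
2. *Within each piecewise linear block, the gates agree on every sample of batch $t$.*
3. *For $u,v$ in one block there is $k_t\in[\frac12,2]$ with $|\phi_v(t)-k_t\phi_u(t)|\le Ce^{-\gamma\eta t/2}$. For smooth blocks, $k_t=1$.*

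*The constants depend only on the network, the partition, the loss, the data bound and $\lambda,\gamma,\Lambda,R,r,A,\beta$.*

**Proof idea.** Weight decay first removes the part of the weights that is not block-constant, before the distance to $\mathcal M_C$ has time to grow. After that we compare units in pairs. Two units of one block are moved by the same map whatever the other layers do, so each pair can be analyzed separately. Their separation shrinks so fast that, with high probability, no sample ever falls between their kinks. The proofs are in Appendix A.

**Remark 2.1.** Condition (A2) is empty for smooth networks. It holds with $\beta=1$ when the pre-activations have uniformly bounded conditional densities, and $A$ is then proportional to $B$. It excludes streams that aim samples at the gap between two nearly equal kinks. One such sample can separate two units by order $\eta/B$, however small $\varepsilon$ is.

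The threshold in (A3) is the right one at regular stationary points of every architecture.

**Proposition 2.2 (Sharpness).** *Let $\theta_*\in\mathcal M_{BC}$ be a fixed point of the update on a fixed batch, with no piecewise linear unit at its kink. Suppose $\pi(v)>\lambda$ for some cloned $v$. For every sufficiently small $\eta$ and every neighborhood $\mathcal N$ of $\theta_*$, there is a point $\theta'\notin\mathcal M_C$ that is reached by trajectories starting arbitrarily close to $\theta_*$ and staying in $\mathcal N$ until then.*

Appendix A.5 constructs such fixed points with any prescribed value of $\pi(v)>\lambda$.

## 3 Traps That Do Not Depend on the Tasks

Exact invariance holds for all data, whereas (A3) restricts the data. We now ask when (A3) can be replaced by the requirement that the cloned units do not vanish.

**Definition 3.1 (Robust trap).** $\mathcal M_C$ is a *robust trap* if, for every data bound, all $R,r,A,\beta>0$ and every sufficiently small $\eta$, we have
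$$\sup_{t<\tau}\operatorname{dist}(\theta_t,\mathcal M_C)\to0\ \text{ in probability as }\operatorname{dist}(\theta_0,\mathcal M_C)\to0.$$
The convergence must be uniform over all initial points, streams and stopping times satisfying (A1), (A2) and

- (A3′) $\min(|w_v|,|a_v|)\ge r$ for $t<\tau$ and every cloned $v$.

**Theorem 3.1 (Classification).**

1. *In any network, suppose that each block of cloned units is piecewise linear and has only one out-neighbor block or only one in-neighbor block. Then Theorem 2.1 holds with $\gamma=\lambda/2$ and with (A3′) in place of (A3). In particular, $\mathcal M_C$ is a robust trap.*
2. *In an MLP with biases, a piecewise linear activation and the square loss, $\mathcal M_C$ is a robust trap if and only if every layer containing a cloned unit is followed by a layer that is a single block.*

**Proof idea.** If a unit feeds a single block, its outgoing weights and the errors it receives are both nearly constant vectors. The projection $\Pi$ then removes almost all of the pressure. If it feeds two blocks, four samples suffice to build a stationary point with pressure above $\lambda$.

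**Remark 3.1.** Suppose all hidden widths are at least two. With several outputs, no nontrivial cloning manifold is a robust trap, although every one of them is invariant. With one output, the robust traps are obtained by partitioning one hidden layer arbitrarily, fully cloning each hidden layer above it, and cloning nothing below it. Thus near-duplicates in the last hidden layer of a scalar regression network are trapped on every stream satisfying (A1), (A2) and (A3′).

## 4 Emergence of Cloning under Sign Descent

The results so far start near the manifold. For sign descent (Bernstein et al., 2018) with decoupled weight decay,
$$\theta_{t+1}=\rho\,\theta_t-\eta\operatorname{sign}\nabla\mathcal L_t(\theta_t),\qquad\operatorname{sign}0=0,\tag{2}$$
we need no assumption on the starting point or on the trajectory. This is AdamW with both averaging coefficients and the stabilizing constant set to zero.

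**Theorem 4.1 (Global attraction).** *Consider an MLP with biases, of any depth and widths, whose smooth activation satisfies $\sigma>0$ and $\sigma'>0$. Train it by (2) on the square loss, with any fixed batch size and with $\eta\lambda\in(0,\frac12)$ rational. Let the inputs lie in a fixed finite set and the targets in a bounded set, both chosen arbitrarily given the past. Let each label coordinate be the target plus independent centered Gaussian noise of fixed positive variance.*

*Make each hidden layer a single block. Then, from every initialization, there is almost surely a finite $T$ such that*
$$\operatorname{dist}(\theta_t,\mathcal M_{BC})=\rho^{t-T}\operatorname{dist}(\theta_T,\mathcal M_{BC})\qquad\text{for all }t\ge T.$$

A network in this $\mathcal M_{BC}$ depends on only one linear projection of its input. The collapse is not a decay to zero, since every output weight keeps receiving increments $\pm\eta$.

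**Proof idea.** With positive activations, residuals of one sign move whole layers in the same direction, as in the classical observation of LeCun et al. (1998). A long run of such residuals brings the network near the manifold. There, clones receive identical updates unless a gradient coordinate is very small. An arithmetic argument shows that this has summable probability.

## 5 Conclusion

All cloning manifolds are invariant, but they differ in whether they hold nearby trajectories. With weight decay, the splitting pressure gives a sharp threshold, and in ReLU MLPs the partition decides whether the trap works for all tasks.

The results have limits. Theorems 2.1 and 3.1 hold while their stated conditions hold. Their constants depend on the network size, and the power $\varepsilon^c$ is weaker than the linear bound that R. Zhao et al. obtain in their example. Theorem 4.1 gives no practical bound on $T$. We have not treated frozen units, normalization layers, attention or Adam with momentum.

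## A Theoretical Appendix

In A.1–A.3, constants depend only on the quantities listed in Theorem 2.1, and $\eta\le1$. On $|\theta|\le R$ all activations and errors are bounded, and $\|H_t(v)\|\le K$ for a constant $K$.

### A.1 Approximate forward and backward cloning

This lemma is a quantitative form of the induction of Joudaki et al. With $d=0$ it gives exact invariance of $\mathcal M_C$, with or without weight decay.

**Lemma A.1.** *Let $|\theta|\le R$ and $d=\operatorname{dist}(\theta,\mathcal M_C)$. On any sample, the pre-activations and activations within a block differ by at most $Cd$. If the gates agree within each piecewise linear block, the same holds for the errors, and the sample gradient is within $C_1d$ of $\mathcal M_{BC}$.*

*Proof.* The graph of blocks is acyclic, so we may use induction in topological order. Let $u,v$ share a block, let $S$ be an in-neighbor block, and fix $p_0\in S$. The contribution of $S$ to $z(u)-z(v)$ is
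$$h(p_0)\sum_{p\in S}(\theta_{pu}-\theta_{pv})+\sum_{p\in S}(\theta_{pu}-\theta_{pv})\bigl(h(p)-h(p_0)\bigr).$$
The first term is $O(d)$ because column sums agree on $\mathcal M_C$. The second is $O(d)$ by induction. Activations are locally Lipschitz, which proves the forward claim.

For $\delta(u)=\sigma'(z(u))\sum_q\theta_{uq}\delta(q)$, argue in reverse order using row sums. The factors $\sigma'$ differ by $O(d)$ in smooth blocks and coincide in the others. Finally, $\partial\ell/\partial\theta_{uv}=h(u)\delta(v)$ varies by $O(d)$ over each pair of blocks. ∎

### A.2 Contraction under common gates

**Lemma A.2.** *Given $K,\lambda,R,r,\nu>0$, there are $\eta_0,C$ such that the following holds for $\eta\le\eta_0$. Let $\phi_s=(w_s,a_s)$ and $\psi_s$ both solve $x_{s+1}=(\rho I+\eta H_s)x_s$, where $H_s$ has the off-diagonal form (1) and $\|H_s\|\le K$. Assume $0<|\phi_s|\le R$ for $s\le t$, and write $\psi_s=k_s\phi_s+\xi_s$ with $\xi_s\perp\phi_s$. Then, for $s<t$,*
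$$|k_{s+1}-k_s|\le C\eta|\xi_s|/|\phi_s|,\tag{3}$$
*and*
$$|\xi_t|\le C|\xi_0|\exp\Big(\eta\sum_{s<t}\bigl(\nu-\lambda+\zeta_s^\top H_s\zeta_s\bigr)\Big).\tag{4}$$
*Here $\zeta_s$ is a fixed function of $(\phi_s,\psi_s)$. It has norm at most one and lies in the range of the projection $\Pi$ associated with $\phi_s$.*

*Proof.* Drop the time index, use primes for the next step, and put $T=\rho I+\eta H$. For small $\eta$ we have $|\phi|/2\le|\phi'|\le2|\phi|$. Also
$$k'-k=\frac{\langle T\xi,T\phi\rangle}{|T\phi|^2},\qquad \xi'=T\xi-(k'-k)\phi'.$$
Since $\xi\perp\phi$, the numerator is $O(\eta|\xi||\phi|)$, which gives (3). Since $\xi'$ is an orthogonal projection of $T\xi$,
$$|\xi'|^2\le|\xi|^2+2\eta\bigl(-\lambda|\xi|^2+\xi^\top H\xi\bigr)+C\eta^2|\xi|^2.\tag{5}$$

*Two nearly conserved quantities.* Let $J=\operatorname{diag}(I,-I)$. Then $HJ+JH=0$, so $TJT=\rho^2J+\eta^2HJH$. Put $Q=\phi^\top J\phi$ and $D=\phi^\top J\xi$. We get $|Q'|\le\rho^2|Q|+\eta^2K^2R^2$, and therefore
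$$|Q_s|\le R^2\rho^{2s}+\eta K^2R^2/\lambda.\tag{6}$$
Likewise $D'=\rho^2D+\eta^2\phi^\top HJH\xi-(k'-k)Q'$. The bound $|Q'|\le|\phi'|^2$ gives $|Q'|/|\phi|\le2|Q'|^{1/2}$. With (3) and $|D|\le R|\xi|$, this yields
$$D'^2\le(1-4\eta\lambda)D^2+C\eta\bigl(\eta+|Q'|^{1/2}\bigr)|\xi|^2.\tag{7}$$

*Inserting the projection.* The equations $\phi\cdot\xi=0$ and $\phi^\top J\xi=D$ say that $w\cdot\xi_w=D/2=-a\cdot\xi_a$. Hence $|\xi-\Pi\xi|\le|D|/r$, which is also trivially true when $\Pi=I$. With $M=2K^2/(\nu\lambda r^2)$,
$$\xi^\top H\xi-(\Pi\xi)^\top H(\Pi\xi)\le\frac{2K}{r}|\xi||D|\le\frac\nu2|\xi|^2+\lambda MD^2.\tag{8}$$

*An adapted norm.* Define $N^2=|\xi|^2+MD^2$, so that $|\xi|\le N\le C|\xi|$. Put $\zeta=\Pi\xi/N$, or $\zeta=0$ if $N=0$. Adding $M$ times (7) to (5) and using (8) gives
$$N'^2\le N^2\Big(1+2\eta\bigl(-\lambda+\zeta^\top H\zeta\bigr)+\eta\nu+C\eta\bigl(\eta+|Q'|^{1/2}\bigr)\Big).$$
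By (6), there are $\eta_0$ and $s_0$ such that the last term is at most $\eta\nu$ whenever $\eta\le\eta_0$ and $s\ge s_0/\eta$. On earlier steps it is $O(\eta)$, so those steps contribute only a constant factor in total. Multiplying the inequalities and using $1+x\le e^x$ proves (4). ∎

### A.3 Proof of Theorem 2.1

By enlarging $C$, we may assume that $\varepsilon$ is smaller than any given constant. Put
$$t_1=\Big\lfloor\frac{\log(1/\varepsilon)}{(C_1+\lambda)\eta}\Big\rfloor,\qquad\varepsilon_1=e^{-\lambda\eta t_1},\qquad m_t=e^{-\gamma\eta\max(t,t_1)/4}.$$
Then $\varepsilon e^{C_1\eta t_1}\le\varepsilon_1\le m_0^4\le C\varepsilon^{\gamma/(C_1+\lambda)}$.

For each ordered pair $u\ne v$ in a piecewise linear block, define $k_t,\xi_t,\zeta_t$ as in Lemma A.2, with $\phi=\phi_u$, $\psi=\phi_v$ and $\nu=\gamma/4$. In a smooth block, put $k_t=1$, $\xi_t=\phi_v-\phi_u$ and $\zeta_t=\xi_t/|\xi_t|$. Set $\zeta_t=0$ when it is otherwise undefined. In all cases $\zeta_t$ is $\mathcal F_t$-measurable.

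**The good event.** By (A2), the probability that $\mu_t\le m_t$ for some $t<\tau$ is at most
$$A\sum_tm_t^\beta\le Cm_0^\beta\bigl(1+\log(1/\varepsilon)\bigr)/\eta.$$
The variables $X_s=\mathbf 1_{s<\tau}\,\zeta_s^\top(H_s(u)-\hat H_s(u))\zeta_s$ are martingale differences bounded by $2K$. They vanish for batch pressure. Azuma's inequality gives
$$\mathbb P\Big(\sum_{t_1\le s<t}X_s>\gamma t/4\Big)\le e^{-\gamma^2t/(128K^2)}.$$
Sum over $t>t_1$ and over pairs. Outside an event of probability $C\varepsilon^c/\eta$, we have $\mu_t>m_t$ for all $t<\tau$ and, by (A3) and $\pi_s\ge0$,
$$\eta\sum_{t_1\le s<t}\zeta_s^\top H_s(u)\zeta_s\le(\lambda-\tfrac34\gamma)\eta t+\Lambda\qquad(t_1\le t<\tau).\tag{9}$$
The rest of the proof is deterministic, and all times are less than $\tau$.

**First phase: $t\le t_1$.** Let $d_t$ and $\bar d_t$ be the distances from $\theta_t$ to $\mathcal M_C$ and $\mathcal M_{BC}$. Both spaces are linear. When the gates agree at step $t$, Lemma A.1 therefore gives
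$$d_{t+1}\le(1+C_1\eta)d_t,\qquad\bar d_{t+1}\le\rho\bar d_t+C_1\eta d_t.$$
If they agreed at all earlier steps, then $d_t\le\varepsilon_1$. Pre-activations in a block then differ by at most $C\varepsilon_1<m_0<\mu_t$, so the gates agree at step $t$ too. By induction, $d_t\le\varepsilon_1$ and $\bar d_t\le R\rho^t+\varepsilon_1$ throughout this phase. In particular,
$$|\phi_v(t)-\phi_u(t)|\le2(R+1)e^{-\lambda\eta t}.\tag{10}$$
All three conclusions follow for $t\le t_1$, with the ratio in conclusion 3 taken to be $1$.

**Second phase: $t\ge t_1$.** We prove by induction, for all pairs at once, that the gates agree and
$$|\xi_t|\le Cm_t^2,\qquad|k_t-1|\le C'm_0.\tag{11}$$
Assume this for $t_1\le s<t$. A piecewise linear pair has been updated by common matrices, so (4) applies from time $t_1$. For a smooth pair, Taylor's theorem gives
$$\xi_{s+1}=(\rho I+\eta H_s(u))\xi_s+O(\eta|\xi_s|^2),$$
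and hence
$$|\xi_{s+1}|\le|\xi_s|\exp\bigl(\eta(-\lambda+\zeta_s^\top H_s(u)\zeta_s+O(\eta+|\xi_s|))\bigr).$$
For small $\eta$ and $\varepsilon$ the error is at most $\nu$, so (4) holds here too, with constant $1$. In both cases, (9) and (10) give
$$|\xi_t|\le Ce^{-\lambda\eta t_1}\exp\bigl(\tfrac14\gamma\eta t-\lambda\eta(t-t_1)+(\lambda-\tfrac34\gamma)\eta t\bigr)=Cm_t^2.$$
This constant does not depend on the constants in the induction hypothesis.

For a piecewise linear pair, $\mu_s>m_s$ implies $|\phi_u(s)|\ge m_s/C$. Thus (10) gives $|k_{t_1}-1|\le C\varepsilon_1/m_0$. By (3),
$$|k_t-1|\le C\varepsilon_1/m_0+C\eta\sum_{s\ge t_1}m_s\le C'm_0\le\tfrac12.$$
On each sample of batch $t$ we have $z(v)=k_tz(u)+O(m_t^2)$ and $|z(u)|>m_t$. The gates therefore agree, which closes the induction.

Finally, (11) gives $|\phi_v-\phi_u|\le Cm_0$ for all pairs. Any two weights joining the same blocks differ by at most $Cm_0$, as one sees by changing one endpoint at a time. Hence $d_t\le\bar d_t\le Cm_0$, and all three conclusions follow. ∎

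### A.4 Proof of Proposition 2.2

We first show that $\pi=\pi(v)$ is an eigenvalue of $H=H(v)$. This is clear if $\Pi=I$. Otherwise stationarity gives $Gw_v=\lambda a_v$ and $G^\top a_v=\lambda w_v$. The symmetric matrix $H$ then preserves $\ker\Pi$, so it commutes with $\Pi$, and the claim follows.

Let $\zeta$ be a corresponding eigenvector. It lies in the range of $H$. Since $h_b$ and $\delta_b$ are constant on blocks at $\theta_*$, the coordinates of $\zeta$ are constant on each neighboring block.

Choose $u\ne v$ in the block of $v$. Let $\Delta$ be the weight vector equal to $\zeta$ on $\phi_v$, to $-\zeta$ on $\phi_u$, and to zero elsewhere. Some block sum of $\zeta$ is nonzero, so $\Delta\notin\mathcal M_C$.

Near $\theta_*$ the update $F$ is $C^1$ with symmetric derivative, and it is a local diffeomorphism for small $\eta$. It sends $\phi_v-\phi_u$ to
$$\rho(\phi_v-\phi_u)-\eta\bigl(\nabla U(\phi_v)-\nabla U(\phi_u)\bigr).$$
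At $\theta_*$ we have $\phi_u=\phi_v$, so the dependence of $U$ on $\theta$ cancels to first order. Thus $\Delta^\top DF=(\rho+\eta\pi)\Delta^\top$. By symmetry, $\Delta$ is an eigenvector with eigenvalue $1+\eta(\pi-\lambda)>1$.

We use the strong unstable manifold theorem (Shub, 1987, Chapter 5). At a fixed point of a $C^1$ local diffeomorphism, it provides a local $C^1$ manifold tangent to the spectral subspace of eigenvalues of modulus greater than one. Backward orbits on this manifold converge to the fixed point, and they remain in any prescribed neighborhood if they start close enough.

Here the tangent space contains $\Delta$. The manifold therefore has points $\theta'\notin\mathcal M_C$ arbitrarily close to $\theta_*$. The backward orbit of such a point supplies the required initial conditions. ∎

### A.5 Proof of Theorem 3.1

**Part 1.** Use batch pressure. Under (A3′) it equals $\|P_aGP_w\|$. Suppose the gates agree at step $t$ and $v$ has one out-neighbor block. By Lemma A.1, each $\delta_b$ is within $C\bar d_t$ of a bounded multiple of the all-ones vector $\mathbf 1$. The sine of the angle between $a_v$ and $\mathbf 1$ is at most $\bar d_t/r$. Hence $|P_a\delta_b|\le C\bar d_t$, and
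$$\pi_t(v)\le C_2\bar d_t.$$
If $v$ has one in-neighbor block, the same argument applies to $h_b$ and $w_v$. The constant $C_2$ does not depend on $\Lambda$.

Take $\gamma=\lambda/2$ and $\Lambda=C_2R/\lambda$. Let $\tau'$ be the minimum of $\tau$ and the first time at which the inequality in (A3) fails. Theorem 2.1 applies to $\tau'$. On its good event, every finite $t\le\tau'$ satisfies
$$\eta\sum_{s<t}\pi_s(v)\le C_2\eta\sum_{s<t}(R\rho^s+C\varepsilon^c)\le\Lambda+\tfrac\lambda2\eta t,$$
provided $\varepsilon$ is small. So $\tau'=\tau$ on that event. Larger $\varepsilon$ are covered by enlarging $C$.

**Part 2.** Sufficiency follows from Part 1. For necessity, suppose that layer $j$ contains a cloned unit and layer $j+1$ has at least two blocks. We construct a fixed point to which Proposition 2.2 applies.

Write $g_b(v)=-\delta_b(v)/(B\lambda)$ for the rescaled error of node $v$ on sample $b$. Stationarity means that
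$$\theta_{uv}=\sum_bh_b(u)g_b(v)\quad\text{on every edge.}\tag{12}$$
The errors at the outputs can be given any values by choosing the labels.

*A narrow network.* Take one input and one unit per layer, except for two units $p,q$ in layer $j+1$. In layers $1,\dots,j$, use weight $\sqrt2$ and bias $0$. Let $v$ be the unit of layer $j$. Fix $\kappa>0$, give $p$ weight $1$ and bias $\kappa$, and give $q$ weight $1$ and bias $-\kappa$.

Choose four distinct positive inputs such that two of the values $x_b=h_b(v)$ are below $\kappa$ and two are above. We will arrange that
$$\sum_bg_b(p)(x_b,1)=(1,\kappa),\qquad\sum_bg_b(q)(x_b,1)=(1,-\kappa).\tag{13}$$
This is (12) for the edges entering $p$ and $q$. Since $g(v)=g(p)+g(q)$, it gives $\sum_bg_b(v)(x_b/\sqrt2,1)=(\sqrt2,0)$, which is (12) at $v$. Going down one layer multiplies errors by $\sqrt2$ and divides activations by $\sqrt2$. So (12) holds in all earlier layers. At $v$ we have
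$$w_v=(\sqrt2,0),\qquad a_v=(1,1),\qquad G=\lambda\begin{pmatrix}1/\sqrt2&\kappa\\1/\sqrt2&-\kappa\end{pmatrix},\qquad\|P_aGP_w\|=\sqrt2\,\kappa\lambda.$$

If $p,q$ are outputs, (13) can be solved directly for their errors. Otherwise connect both to the next unit $n$ with weight $\omega=\sqrt{1+\kappa^2}$. Let $M_-$ and $M_+$ be the sums of $\omega g_b(n)(x_b,1)$ over the samples below and above $\kappa$. Each can be any vector in $\mathbb R^2$. Condition (13) becomes
$$M_-+M_+=(1,\kappa),\qquad\alpha M_-+M_+=(1,-\kappa),$$
which is solvable because $\alpha\ne1$. Moreover,
$$\sum_bh_b(p)g_b(n)=\omega^{-1}\sum_bz_b(p)g_b(p)=(1+\kappa^2)/\omega=\omega,$$
and the same holds for $q$. Give $n$ the bias $\sum_bg_b(n)=\kappa/\omega>0$. Then (12) holds at $n$, and $z_b(n)>0$ because $z_b(p)>|z_b(q)|$.

If $n$ is hidden, give it outgoing weight $|w_n|$, where $w_n$ includes the bias. Give the next unit the errors $g_b(n)/|w_n|$, and a bias equal to their sum, which is positive. Since $\sum_bz_b(n)g_b(n)=|w_n|^2$, equation (12) holds at that unit, and its pre-activations are positive. Repeat until the output is reached, and choose labels that produce the prescribed errors there.

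*Widening.* Replace each narrow hidden unit by a group of copies filling the corresponding layer. If layer $j+1$ is hidden, use two groups, each a nonempty union of blocks. Divide a weight joining groups of sizes $n_1,n_2$ by $\sqrt{n_1n_2}$, counting inputs, outputs and the constant node as groups of size one. Set unused inputs, unused labels and the corresponding weights to zero.

In a group of size $n_1$, activations and errors are divided by $\sqrt{n_1}$. So (12) is preserved, and we obtain a fixed point $\theta_*\in\mathcal M_{BC}$. The new $G$ is the old one composed with isometric embeddings that carry $w_v,a_v$ to multiples of the new weight vectors. For small $r$, every cloned unit of layer $j$ therefore has pressure $\sqrt2\,\kappa\lambda$. Take $\kappa>1/\sqrt2$.

At $\theta_*$, all hidden units have nonzero pre-activations and nonzero incoming and outgoing weight vectors. Repeat this batch forever, and let $\tau$ be the exit time from a small neighborhood of $\theta_*$. Then (A1), (A2) and (A3′) hold with constants independent of $\eta$. By Proposition 2.2, $\mathcal M_C$ is not a robust trap. ∎

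### A.6 Proof of Theorem 4.1

Constants may now depend on $\eta$ and on all other fixed data of the problem. By (2), $\|\theta_t\|_\infty\le\max(\|\theta_0\|_\infty,1/\lambda)$. On this cube, $\sigma$ and $\sigma'$ lie between positive constants at all hidden pre-activations.

Include the inputs and targets of batch $t$, but not its noise, in $\mathcal F_t$. The gradient on an edge $e$ is $Z\cdot J_e(\theta_t)/B$, where $Z$ lists the residuals of the batch and $J_e$ lists the derivatives of its outputs with respect to $\theta_e$. Given $\mathcal F_t$, the vector $Z$ is an isotropic Gaussian with fixed variance and bounded mean. For $J\ne0$ we have two estimates.

- (G1) Each of the two signs of $Z\cdot J$ has conditional probability at most $p$, for a constant $p<1$.
- (G2) The signs of $Z\cdot J$ and $Z\cdot J'$ differ with conditional probability at most $C|J-J'|/|J|$.

For (G1), note that $Z\cdot J/|J|$ has fixed variance and bounded mean. For (G2), bound the density of $Z$ by a constant times that of a centered Gaussian with twice the variance. For the latter, the probability is proportional to the angle between $J$ and $J'$. The case $J'=0$ is trivial.

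**Entry.** Call a state *$\varepsilon$-good* if it is within $\varepsilon$ of $\mathcal M_{BC}$ and every weight leaving a hidden unit is within $\varepsilon$ of $1/\lambda$.

Consider a run of steps on which every residual of sample $b$ lies in $[-2\Gamma^b,-\Gamma^b]$, for $b=1,\dots,B$ and a large constant $\Gamma$. The weights and biases entering the outputs receive $+\eta$ at every step and converge geometrically to $1/\lambda$. Once they are positive, the same holds for the layer below, and so on. After boundedly many steps, all biases and all weights leaving hidden units receive $+\eta$, and the latter exceed $1/(2\lambda)$.

From then on, the derivative of any output with respect to any first-layer pre-activation lies between positive constants. The inputs lie in a finite set. For large $\Gamma$, the gradient sign on an edge leaving an input coordinate is therefore determined by the last sample on which that coordinate is nonzero. If there is no such sample, the gradient is zero. In both cases the sign is the same for all first-layer units.

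The sign vector now lies in $\mathcal M_{BC}$, so the distance to $\mathcal M_{BC}$ shrinks by the factor $\rho$ at each step. Thus for every $\varepsilon$ there are $N$ and $p_\varepsilon>0$ such that, from any time and history, the state $N$ steps later is $\varepsilon$-good with conditional probability at least $p_\varepsilon$.

**Confinement.** Restart time at an $\varepsilon$-good state. Let $L$ be the number of hidden layers, and let $\bar\theta_t$ be the projection of $\theta_t$ onto $\mathcal M_{BC}$. Let $\omega_i(t)$ be the common weight in $\bar\theta_t$ from hidden layer $i$ to the next layer, using the first output when $i=L$. Put
$$\omega(t)=\min(1,|\omega_1(t)|,\dots,|\omega_L(t)|),\qquad m_t=(\varepsilon\rho^t)^{1/(2L)}.$$
Let $\tau$ be the first $t$ at which $\omega(t)\le m_t$ or $\operatorname{sign}\nabla\mathcal L_t\notin\mathcal M_{BC}$. For $t\le\tau$ we have $|\theta_t-\bar\theta_t|\le\varepsilon\rho^t$. We show that $\mathbb P(\tau<\infty)\le\frac12$ for small $\varepsilon$.

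*Sign disagreements.* Edges leaving an input that vanishes on the whole batch have zero gradient, and we discard them. For the other edges, $J_e(\bar\theta_t)$ depends only on the pair of blocks joined by $e$. The chain rule gives $|J_e(\bar\theta_t)|\ge\omega(t)^L/C$, because all paths from a given hidden unit to the first output contribute equally. Also $|J_e(\theta_t)-J_e(\bar\theta_t)|\le C\varepsilon\rho^t$ for $t\le\tau$. By (G2),
$$\mathbb P\bigl(\tau=t,\ \omega(t)>m_t\bigr)\le C(\varepsilon\rho^t)^{1/2}.$$
These probabilities sum to at most $\frac14$ for small $\varepsilon$.

The same bounds show that $J_e(\theta_t)\ne0$ whenever $t\le\tau$ and $\omega(t)>m_t$. Before $\tau$, each $\omega_i$ therefore follows $\omega_i\mapsto\rho\omega_i\pm\eta$ almost surely, and (G1) applies to the sign on a fixed representative edge.

*Small weights.* We use the separation of Bernoulli sums, in the spirit of Garsia (1962). Let $q\ge2$ be the denominator of $\rho$. By the rational root theorem, no nonzero polynomial with coefficients in $\{0,\pm1\}$ vanishes at $\rho$. Two different sign words of length $n$, applied to the same starting value, thus give endpoints at least $2\eta q^{-n}$ apart.

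Put $c_0=\min\{1,\log(1/\rho)/(2L\log q)\}$ and $n=\lfloor c_0t\rfloor$. If $\varepsilon^{1/(2L)}<\eta$, then $m_t<\eta q^{-n}$. Given $\mathcal F_{t-n}$, at most one word leads into $[-m_t,m_t]$. By (G1),
$$\mathbb P\bigl(\tau\ge t,\ \omega(t)\le m_t\bigr)\le Lp^{\lfloor c_0t\rfloor}.$$
Fix $t_0$, independently of $\varepsilon$, so that these bounds sum to at most $\frac14$ over $t>t_0$.

For $t\le\min(t_0,\tau)$, the number $\omega_i(t)$ is within $\varepsilon$ of
$$\lambda^{-1}\Big(1-2(1-\rho)\sum_{l\in I}\rho^l\Big)\qquad\text{for some }I\subset\{0,\dots,t_0-1\}.$$
For nonempty $I$, the polynomial in parentheses has integer coefficients, leading coefficient $2$ and constant term $\pm1$. Its only possible rational roots are $\pm1$ and $\pm\frac12$, whereas $\rho\in(\frac12,1)$. These finitely many numbers are therefore nonzero. For small $\varepsilon$, it follows that $\omega(t)>m_t$ for all $t\le\min(t_0,\tau)$. This proves $\mathbb P(\tau<\infty)\le\frac12$, uniformly over good states and histories.

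**Almost sure collapse.** Let $E$ be the event that $\operatorname{sign}\nabla\mathcal L_t\in\mathcal M_{BC}$ for all sufficiently large $t$. Entry and confinement give $\mathbb P(E\mid\mathcal F_t)\ge p_\varepsilon/2$ for every $t$. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_E$ almost surely. Hence $\mathbb P(E)=1$. On $E$, equation (2) eventually multiplies the distance to $\mathcal M_{BC}$ by exactly $\rho$ at every step. ∎
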